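# Exact Resource Allocation by Consensus on Single Bids: Near-Optimal Convergence Time for Randomly Perturbed Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents must share $d$ resources among $m$ options by solving a linear program. Each option has an arbitrary real benefit and an arbitrary nonnegative real consumption vector, both known to one agent only. We give a randomized synchronous protocol in which a message describes a single option and the output is always exactly optimal. Suppose the capacities have been perturbed at random by a relative amount $\epsilon$, and information crosses the directed, possibly time-varying network within a known number $D$ of steps. Then the perturbed problem is solved in $O(dD\log^5(m/\epsilon))$ expected steps, whatever the size, precision or conditioning of the private data. Earlier exact protocols that are independent of the data transmit on the order of $d^2$ options. We also show that, with polynomially many options and messages of polynomial length, $\Omega(dD)$ steps are necessary on every fixed network of diameter $D$. For integer consumptions and capacities, the unperturbed problem is solved as well, with $1/\epsilon$ replaced by the product of the largest subdeterminant and the largest capacity. Only communication is counted; local computation is finite but is not claimed to be polynomial.**

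## I. INTRODUCTION

Many coordination problems ask a team to divide a few resources among many possible activities. In the assignment problem, the resources are the agents and the objects, and each activity uses one of each. If activities also consume energy, time or bandwidth at different rates, the problem becomes a general linear program whose columns are spread over the network. A basic optimal solution uses at most $d$ columns, where $d$ is the number of resources. We ask whether the agents can find these columns without transmitting many more than $d$ of them.

The auction algorithm [1] was combined with max-consensus by Zavlanos et al. [2] and by Wongpiromsarn, You and Xie [3]. The protocol in [3] needs no coordinator and tolerates changing topology. Its output is approximately optimal, and the usual bound on the number of bids grows with the ratio of the largest benefit to the tolerance. The convergence rate as a function of the communication graph is posed as an open question in [3].

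Exact methods for general linear programs include constraints consensus [4] and the distributed simplex method [5]. The best guarantees that do not depend on the numerical data come from Clarkson's algorithm [6]. Its distributed version, due to Vempala, Wang and Woodruff [7], transmits $d^2$ columns up to logarithmic factors. Braverman et al. [8] also obtain a bound quadratic in $d$ when the columns come from a public list. For dispatch problems, where $m$ is of order $d^2$, such bounds are no better than sending the whole input.

Other methods depend on the data. Cutting planes solve the two-party assignment problem with integer benefits up to $W$ using $O(n\log^2(nW))$ bits [9], [10]. The exact oracle algorithm of Dadush, Végh and Zambelli [11] makes $O(d^2\log(d/\delta))$ calls, where the condition number $\delta$ depends on both consumptions and benefits. The smoothed bounds in [7] assume random constraint data.

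In this paper, we show that a nearly linear number of single-column consensus rounds suffices when only the capacities are perturbed. The private data may be chosen adversarially, and the benefits may even depend on the perturbation. There are three main results.

1. For every instance, our protocol returns an exact optimum. Its expected number of consensus rounds is nearly linear in $d+\chi$, where $\chi$ is a logarithmic measure of degeneracy that does not involve the benefits (Theorem 1).
2. Under a relative perturbation of the capacities by $\epsilon$, this number is $O(d\log^5(m/\epsilon))$ for every nonnegative real consumption matrix (Theorem 2). For integer consumptions and capacities, a bound in terms of subdeterminants follows for the unperturbed problem (Corollary 1).
3. On every fixed strongly connected digraph of diameter $D$, some instances with polynomially many options require $\Omega(dD)$ steps, even with perturbed capacities and messages of polynomial length (Theorem 3).

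We do not improve the quadratic bound when both the matrix and the capacities are worst-case.

The protocol follows a path of prices defined by a variant of the volumetric barrier of Vaidya [12] and the weighted barrier of Lee and Sidford [13]. Each option is charged a random fee, in the spirit of the exponential shifts of Miller, Peng and Xu [14]. The main step is to show that few options are ever active along this infinite path. It uses the dyadic argument of Rademacher and Menshov. Perturbing the input follows Spielman and Teng [15], and independence from the benefits is an analogue for communication of the theorem of Tardos [16].

Section II states the problem, and Section III collects background. Section IV describes the protocol. Section V proves its optimality, its convergence rate and the lower bound. Section VI applies the results to sensor dispatch.

## II. THE RESOURCE ALLOCATION PROBLEM

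There are $n$ agents and $d\ge2$ resources with capacities $c\in\mathbb R_{>0}^d$. An *option* $e$, run at level $x_e\ge0$, consumes $x_ea_e$ and earns $x_eb_e$. Here $a_e\in\mathbb R_{\ge0}^d\setminus\{0\}$ and $b_e\in\mathbb R$. The set $E$ of options has size $m>d$. It contains a set $I$ of $d$ *idle* options, whose consumption vectors are the unit vectors and whose benefits are zero. Every other option has a unique label and is known to one agent. The problem is

$$
\max\ \sum_{e\in E}b_ex_e\qquad\text{s.t.}\qquad\sum_{e\in E}x_ea_e=c,\quad x\ge0. \tag{1}
$$

Its feasible set is nonempty and bounded. Each agent must learn the levels of its own options in a common optimal solution.

Time is synchronous. At step $t$, each agent may send one message to its out-neighbors in a digraph $\mathcal G[t]$. All agents know $c$, $m$ and a number $D$ with the following property: an item that starts at any agent at any step, and is relayed by everyone who has it, reaches all agents within $D$ steps. For a fixed strongly connected digraph, $D$ can be the diameter. If every $\mathcal G[t]$ is strongly connected, $D=n-1$ is valid.

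For $0<\epsilon\le1$, we call the capacities *$\epsilon$-perturbed* if $c$ is uniformly distributed in $\prod_i[\bar c_i,(1+\epsilon)\bar c_i]$. The nominal vector $\bar c>0$ and the vectors $a_e$ are arbitrary, but are fixed before $c$ is drawn.

## III. PRELIMINARIES

### A. Prices, Bases and Volumes

The dual of (1) is

$$
\min\ c^Ty\qquad\text{s.t.}\qquad a_e^Ty\ge b_e\quad\forall e\in E, \tag{2}
$$

where $y$ is a vector of resource prices. A *basis* is a set $T$ of $d$ options whose matrix $A_T=(a_e)_{e\in T}$ is nonsingular. It is *feasible* if $x=A_T^{-1}c\ge0$. It is *optimal* if, in addition, the price vector that makes its constraints tight satisfies (2). An optimal basis always exists.

For a feasible basis $T$ with levels $x$, define

$$
\operatorname{vol}(T)=\frac{|\det A_T|\prod_{e\in T}x_e}{\prod_ic_i},\qquad
\chi=\max_{T\text{ feasible}}\log\frac1{\operatorname{vol}(T)}. \tag{3}
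$$

The vectors $x_ea_e$, $e\in T$, span a parallelepiped inside the box $[0,c]$, and $\operatorname{vol}(T)$ is the fraction of the box that it fills. Hence $\chi\ge0$. Moreover, $\chi$ is finite exactly when all feasible bases have positive levels. It does not depend on $b$, or on the units in which resources and options are measured.

### B. Min-Consensus

Suppose some agents hold items from a totally ordered set, and at each step every agent sends the least item it has seen. After $D$ steps, all agents hold the overall least item, or all know that there was none. This is the max-consensus rule used in [3], with the order reversed. We call these $D$ steps a *round*.

### C. Pointer Chasing

Alice holds a map $f_A:\{1,\dots,N\}\to\{1,\dots,N\}$, and Bob holds another such map $f_B$. Let $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. Put $q_0=1$ and $q_t=f_t(q_{t-1})$.

We use the following theorem of Nisan and Wigderson [17]. If a public-coin protocol uses fewer than $k$ messages and, on every input, announces $q_k$ with probability at least $2/3$, then it communicates $\Omega(N/k^2)-O(k\log N)$ bits.

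## IV. SINGLE-BID CONSENSUS PROTOCOL

The agents first rescale the resources so that $c=\mathbf 1$, the all-ones vector. We keep this normalization through Theorem 1.

Let $K=\lceil\log_2m\rceil$. For each $e\notin I$, its owner independently draws $\kappa_e\in\{0,\dots,K\}$ with

$$
\Pr[\kappa_e=k]=2^{-k-1}\quad(k<K),\qquad\Pr[\kappa_e=K]=2^{-K}.
$$

The *fee* of $e$ is $\gamma_e=2-\kappa_e/K\in[1,2]$. Idle options have fee $2$. The *bid* for $e$ consists of its label, $a_e$, $b_e$ and $\kappa_e$.

A parameter $\lambda\in\mathbb R$ first brings the private options into play and then magnifies their benefits. Set $\beta_e(\lambda)=0$ for $e\in I$. For $e\notin I$, set

$$
\beta_e(\lambda)=\begin{cases}\lambda,&\lambda<0,\\ \lambda b_e,&\lambda\ge0.\end{cases}
$$

Write $s_e(y)=a_e^Ty-\beta_e(\lambda)$. Let $I\subseteq S\subseteq E$. For prices $y$ with $s_e(y)>0$ for all $e\in S$, and for weights $u\in\mathbb R_{\ge0}^S$, define

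$$
H(y,u)=\sum_{e\in S}u_e\frac{a_ea_e^T}{s_e(y)^2},\qquad
\rho_e=\frac{a_e^TH^{-1}a_e}{s_e(y)^2},\qquad\sigma_e=u_e\rho_e.
$$

We call $(y,u)$ the *center* of $S$ at $\lambda$ if $H$ is nonsingular and

$$
u_e=\max\{0,\rho_e-\gamma_e\}\quad\forall e\in S,\qquad
\sum_{e\in S}\frac{2\sigma_e}{s_e(y)}\,a_e=\mathbf 1. \tag{4}
$$

Lemma 2 shows that the center exists and is unique. Using this center, define the *margin* and the *trigger* of an option $e\notin S$ by

$$
\mu_e^S(\lambda)=s_e(y)-\sqrt{a_e^TH^{-1}a_e/\gamma_e},\qquad
\tau_e(S)=\min\{\lambda:\mu_e^S(\lambda)\le0\}. \tag{5}
$$

The trigger is $\infty$ if the margin is always positive.

All agents keep the same set $S$ of accepted options, initially $I$. Each round proceeds as follows.

1. Each agent considers its own options outside $S$ that have finite triggers. If there are any, it offers the bid with the least trigger.
2. The agents run min-consensus on the offered bids, ordered by trigger and then by label.
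3. If a bid wins, everyone adds its option to $S$. If no bid was offered, everyone stops and computes an optimal basis of (1) restricted to $S$, using a common tie-breaking rule.

*Remark 1:* Neither prices nor triggers are transmitted. An agent that receives a bid computes its trigger from the bid and the common set $S$. The only real numbers in a message are therefore entries of one input column. If the input is stored in a finite format, transmission introduces no quantization error.

*Remark 2:* Conditions (4) and (5) are semialgebraic. By quantifier elimination [18], triggers can be compared using finitely many arithmetic operations and comparisons. We do not claim a polynomial bound on this local work.

## V. ANALYSIS

We first establish the properties of the center and the optimality of the output. We then bound the number of rounds and prove the lower bound.

### A. Properties of the Center

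Fix $S$ and $\lambda$, and let

$$
L(y,u)=\mathbf 1^Ty+\log\det H(y,u)-\sum_{e\in S}\Big(\gamma_eu_e+\tfrac12u_e^2\Big), \tag{6}
$$

with $L=-\infty$ when $H$ is singular. The first condition in (4) says that $u$ maximizes the strictly concave function $L(y,\cdot)$ over $u\ge0$. The second says that $\nabla_yL=0$.

The numbers $\sigma_e$ are the diagonal entries of an orthogonal projection of rank $d$. Also, the first condition in (4) gives $\rho_e\ge1$ whenever $u_e>0$. That condition therefore implies

$$
0\le u_e\le\sigma_e\le1,\qquad\sum_{e\in S}\sigma_e=d,\qquad\rho_e\le\gamma_e+u_e\le3. \tag{7}
$$

The first lemma shows that a center is a strict saddle point of $L$.

**Lemma 1:** Let $(y,u)$ satisfy (4). Let $u'\ge0$, let $y'$ have positive slacks on $S$, and put $\xi=\max_{e\in S}|s_e(y')/s_e(y)-1|$. Then

$$
L(y,u')\le L(y,u)-\tfrac12\|u'-u\|^2, \tag{8}
$$

$$
L(y',u)\ge L(y,u)+\frac{\xi^2}{3(1+\xi)}. \tag{9}
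$$

*Proof:* Inequality (8) holds because $L(y,\cdot)$ is 1-strongly concave and is maximized at $u$.

For (9), put $h_e=s_e(y')/s_e(y)-1>-1$. The Cauchy–Binet formula gives

$$
\frac{\det H(y',u)}{\det H(y,u)}=\sum_TP_T\prod_{e\in T}(1+h_e)^{-2}.
$$

Here $P$ is the probability distribution on bases in $S$ with $P_T$ proportional to $(\det A_T)^2\prod_{e\in T}u_e/s_e(y)^2$. Under $P$, option $e$ belongs to $T$ with probability $\sigma_e$. By Jensen's inequality, the logarithm of the ratio is at least $-2\sum_e\sigma_e\log(1+h_e)$.

By (4), $\mathbf 1^T(y'-y)=2\sum_e\sigma_eh_e$. Using $h-\log(1+h)\ge h^2/(2(1+|h|))$ and (7), we obtain

$$
L(y',u)-L(y,u)\ge\frac{\sum_eu_eh_e^2}{1+\xi}=\frac{(y'-y)^TH(y'-y)}{1+\xi},
$$

where $H=H(y,u)$. Finally, the Cauchy–Schwarz inequality gives $h_e^2\le\rho_e(y'-y)^TH(y'-y)$ for every $e\in S$, and $\rho_e\le3$. ∎

**Lemma 2:** For every $S\supseteq I$, the center exists, is unique and depends continuously on $\lambda$.

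*Proof:* For each $y$, the function $L(y,\cdot)$ tends to $-\infty$ at infinity, so it has a unique maximizer $u(y)$. Let $V(y)$ be the maximum. Evaluating $L$ at the all-ones weights gives, for each $e\in S\setminus I$,

$$
V(y)\ge\sum_i(y_i-2\log y_i)+\log\Big(1+\frac{\sum_ia_{e,i}^2y_i^2}{s_e(y)^2}\Big)-\frac{5m}2. \tag{10}
$$

The bound also holds without the middle term. Thus, on a sublevel set of $V$, the prices are bounded and all slacks are bounded away from zero.

By (7) and (10), as $y$ varies locally, $u(y)$ stays in a compact set on which $H$ is nonsingular. Danskin's theorem then shows that $V$ is differentiable, with gradient $\nabla_yL(y,u(y))$. The domain of $V$ contains all large multiples of $\mathbf 1$, and its sublevel sets are compact. Hence $V$ has a minimizer $y$, and $(y,u(y))$ satisfies (4).

If $(y,u)$ and $(y',u')$ are both centers, Lemma 1 gives

$$
L(y,u)\le L(y',u)\le L(y',u')\le L(y,u')\le L(y,u).
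$$

So $u=u'$ and $\xi=0$. Since $I\subseteq S$, this implies $y=y'$.

Finally, let $\lambda_j\to\lambda$. Evaluating $V$ at one large multiple of $\mathbf 1$ bounds the corresponding minima from above. By (7) and (10), the centers are bounded, and their slacks and $\det H$ stay away from zero. Every limit point therefore satisfies (4) at $\lambda$, and uniqueness gives continuity. ∎

### B. Optimality

We call the centers of the full set $E$, for $\lambda\in\mathbb R$, the *global path*. No agent knows this path in advance. An option $e$ *touches* the global path if $\rho_e\ge\gamma_e$ at some point of it.

**Lemma 3:** Triggers are well defined, and every winning option touches the global path.

*Proof:* Since $a_f\ne0$, the inequality $\mu_f^S(\lambda)\ge0$ implies $s_f(y)>0$ and $\rho_f\le\gamma_f$. Adding such an option to $S$ with weight zero preserves (4).

The center of $I$ does not depend on $\lambda$. For all sufficiently negative $\lambda$, every other option has positive margin with respect to it. Extended by zeros, it is then the center of every $S$. Thus the set in (5) is bounded below, and it is closed by Lemma 2.

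Suppose $e$ wins with trigger $\lambda^*$. All options outside $S$ have positive margins for $\lambda<\lambda^*$, and hence nonnegative margins at $\lambda^*$. The center of $S$ at $\lambda^*$, extended by zeros, is therefore the center of $E$. Since $\mu_e^S(\lambda^*)=0$, we have $\rho_e=\gamma_e$ there. ∎

**Lemma 4:** The protocol stops, and its output is an optimal solution of (1). If $\chi<\infty$, the basis it returns is optimal for the full problem.

*Proof:* Every round except the last enlarges $S$, so the protocol stops. At that point, all options outside $S$ have positive margins for all $\lambda$.

Fix $\lambda>0$ and let $(y,u)$ be the center of $S$. Then $y/\lambda$ is feasible for (2). By (4), the levels $x_e=2\sigma_e/s_e(y)$ are feasible for (1) and supported on $S$. By (7),

$$
\mathbf 1^Ty/\lambda-b^Tx=\frac1\lambda\sum_{e\in S}x_es_e(y)=\frac{2d}\lambda.
$$

Letting $\lambda\to\infty$ shows that the restricted and full problems have the same value.

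If $\chi<\infty$, the returned basis has positive levels. By complementary slackness, an optimal solution of (2) is tight on this basis, so the basis is optimal. ∎

### C. Convergence Rate

By Lemma 3, it remains to count the options that touch the global path. Assume $\chi<\infty$ and put $\Gamma=2(d+\chi)$. We first count the options whose weights ever become large.

**Lemma 5:** Fix any fees in $[1,2]$ and any $\theta\in(0,1]$. Let $J=\lceil\log_2(8\Gamma/\theta^2)\rceil$. At most $8(2J+1)^2\Gamma/\theta^2$ options have $u_e\ge\theta$ somewhere on the global path.

*Proof:* First consider $\lambda\ge0$. Let $T$ be an optimal basis, with levels $x^*$, prices $y^*$ and value $v^*=\mathbf 1^Ty^*$. Let $(y(\lambda),u(\lambda))$ be the center of $E$. Writing $L_\lambda$ for (6), define

$$
\psi(\lambda)=L_\lambda(y(\lambda),u(\lambda))-\lambda v^*.
$$

We claim that the decrease of $\psi$ controls the movement of the weights. Let $0\le\lambda\le\lambda'$ and put $\hat y=y(\lambda)+(\lambda'-\lambda)y^*$. Since $a_e^Ty^*\ge b_e$, every slack of $\hat y$ at $\lambda'$ is at least the corresponding slack of $y(\lambda)$ at $\lambda$. Larger slacks can only decrease $\det H$. Applying (9), this observation and (8), in that order, we get

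$$
\begin{aligned}
\psi(\lambda')&\le L_{\lambda'}(\hat y,u(\lambda'))-\lambda'v^*\\
&\le L_\lambda(y(\lambda),u(\lambda'))-\lambda v^*\\
&\le\psi(\lambda)-\tfrac12\|u(\lambda')-u(\lambda)\|^2.
\end{aligned} \tag{11}
$$

Next we bound the range of $\psi$. At $\lambda=0$ and $y=\mathbf 1$, we have $s_e=\|a_e\|_1\ge\|a_e\|_2$. Thus $\operatorname{tr}H\le U$, where $U=\sum_eu_e$. The inequality of arithmetic and geometric means gives

$$
L_0(\mathbf 1,u)\le d+d\log(U/d)-U\le0.
$$

Hence $\psi(0)\le0$.

For a lower bound, apply (8) with $u'$ equal to the indicator vector of $T$. Since $\mathbf 1^Ty-\lambda v^*=\sum_{e\in T}x_e^*s_e(y)$,

$$
\psi(\lambda)\ge\sum_{e\in T}(x_e^*s_e-2\log s_e)+2\log|\det A_T|-\frac{5d}2.
$$

For $x,s>0$, we have $xs-2\log s\ge2-2\log2+2\log x\ge\frac12+2\log x$. Therefore

$$
\psi(\lambda)\ge2\log\operatorname{vol}(T)-2d\ge-\Gamma.
$$

For $j=0,\dots,J$, divide $[-\Gamma,0]$ dyadically into $2^j$ cells of equal length. For each cell $C$ that contains a value of $\psi$, choose one corresponding weight vector $u^C$. If $C$ has level $j\ge1$ and parent $C'$, then (11) gives

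$$
\|u^C-u^{C'}\|^2\le4\Gamma2^{-j}.
$$

Let $w^j_e$ be the maximum of $|u_e^C-u_e^{C'}|$ over these cells at level $j$. Summing over at most $2^j$ cells gives $\|w^j\|^2\le4\Gamma$. Let $w^0$ be the vector chosen at level zero. By (7), $\|w^0\|^2\le d\le\Gamma$. Thus $w=\sum_{j=0}^Jw^j$ has norm at most $(2J+1)\sqrt\Gamma$.

By (11), every $u(\lambda)$ is within distance $\sqrt{2\Gamma2^{-J}}\le\theta/2$ of the vector chosen for its cell at level $J$. Hence $u_e(\lambda)\le w_e+\theta/2$ for all $e$ and all $\lambda\ge0$. At most $4(2J+1)^2\Gamma/\theta^2$ coordinates of $w$ are as large as $\theta/2$.

The half-line $\lambda\le0$ is the same construction with parameter $|\lambda|$ and with benefit $-1$ for every option outside $I$. Since $\Gamma$ does not depend on the benefits, the same bound holds there. ∎

An option can touch the path with an arbitrarily small weight, so Lemma 5 alone is not enough. The next lemma shows that a slightly lower fee would have made that weight large.

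**Lemma 6:** Suppose $\rho_e\ge\gamma_e$ at the center of $E$ at $\lambda$. Lower $\gamma_e$ by $\delta>0$, where $\gamma_e-\delta\ge1$, and keep all other fees. Then the new center at $\lambda$ gives $e$ weight at least $\delta/600$.

*Proof:* Let $(y,u)$ and $L$ refer to the original fees, and $(y',u')$ and $L'$ to the new fees. Put $\Psi=L(y,u)$ and $\Psi'=L'(y',u')$. By Lemma 1,

$$
\Psi'\le L'(y,u')=L(y,u')+\delta u'_e\le\Psi+\delta u'_e. \tag{12}
$$

To bound $\Psi'$ from below, let $\tilde u$ be $u$ with its coordinate $e$ increased by $t=\delta/300$. Put $\tilde\rho=a_e^TH(y',u)^{-1}a_e/s_e(y')^2$. The hypothesis and (4) give $\gamma_e+u_e=\rho_e$. By the determinant formula for a rank-one update,

$$
\Psi'\ge L'(y',\tilde u)=L(y',u)+\delta u_e+\log(1+t\tilde\rho)-t(\rho_e-\delta)-\tfrac12t^2. \tag{13}
$$

Let $\xi$ be as in Lemma 1, and let $z=\min\{\xi,1/4\}$. By (9), $L(y',u)\ge\Psi+z^2/4$. If $\xi\le1/4$, then $H(y',u)\preceq(1-\xi)^{-2}H(y,u)$ and $s_e(y')\le(1+\xi)s_e(y)$. Consequently,

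$$
\tilde\rho\ge\rho_e\Big(\frac{1-\xi}{1+\xi}\Big)^2\ge\rho_e(1-4z).
$$

The bound $\tilde\rho\ge\rho_e(1-4z)$ is trivial if $\xi>1/4$. Using $\log(1+r)\ge r-r^2/2$ for $r\ge0$, and $\rho_e\le3$, we obtain

$$
\log(1+t\tilde\rho)\ge t\rho_e-12tz-\tfrac92t^2.
$$

Substitution in (13) gives

$$
\Psi'-\Psi\ge\tfrac14z^2-12tz+\delta t-5t^2\ge\delta t-149t^2\ge\delta^2/600.
$$

The claim now follows from (12). ∎

Combining Lemmas 3–6 gives the guarantee for an arbitrary instance.

**Theorem 1:** The protocol always returns an optimal solution of (1). If $\chi<\infty$ and $\Gamma=2(d+\chi)$, then for every real benefit vector the expected number of rounds is

$$
O\big(\Gamma\,\log^2m\,\log^2(\Gamma\log m)\big).
$$

*Proof:* Optimality is Lemma 4. Put $\theta=1/(600K)$, and call an option *heavy* if its weight reaches $\theta$ on the global path.

Fix $e\notin I$ and condition on all other fees. If $e$ touches the path when $\kappa_e=k<K$, then it is heavy when $\kappa_e=k+1$, by Lemma 6 with $\delta=1/K$. Since $\Pr[\kappa_e=k]\le2\Pr[\kappa_e=k+1]$,

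$$
\Pr[e\text{ touches}]\le2^{-K}+2\Pr[e\text{ is heavy}].
$$

Sum over $e\notin I$, and use $m2^{-K}\le1$ together with Lemma 5. The expected number of such options that touch the path is at most $1+16(2J+1)^2\Gamma/\theta^2$. By Lemma 3, every round except the last accepts a different one of them. ∎

We now show that perturbing the capacities makes $\chi$ small, however ill-conditioned the consumption matrix is.

**Lemma 7:** If the capacities are $\epsilon$-perturbed, then for all $r\ge0$,

$$
\Pr\big[\chi\ge2d\log(4m\sqrt d/\epsilon)+r\big]\le e^{-r/2}.
$$

*Proof:* Choose units so that $\bar c=\mathbf 1$ and $\|a_e\|_1=1$ for all $e$. Then $c$ has density $\epsilon^{-d}$ on its box, and $\prod_ic_i\le2^d$. Every basis satisfies $|\det A_T|\le1$ by Hadamard's inequality. If $T$ is feasible, its levels sum to $\sum_ic_i\le2d$.

The substitution $c=A_Tx$ gives

$$
\begin{aligned}
\mathbb E\big[\operatorname{vol}(T)^{-1/2};\,T\text{ feasible}\big]
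&\le\epsilon^{-d}\,2^{d/2}\,|\det A_T|^{1/2}\int_{[0,2d]^d}\prod_{e\in T}x_e^{-1/2}\,dx\\
&\le(4\sqrt d/\epsilon)^d.
\end{aligned}
$$

There are at most $m^d$ bases, so $\mathbb E[e^{\chi/2}]\le(4m\sqrt d/\epsilon)^d$. Markov's inequality completes the proof. ∎

**Theorem 2:** Let the consumption vectors be arbitrary nonzero, nonnegative real vectors, and let the capacities be $\epsilon$-perturbed. Let the benefits be arbitrary reals, which may depend on $c$. Put $\Lambda=\log(m/\epsilon)$. The protocol solves (1) exactly for the realized capacities, and its expected number of steps is

$$
O\big(dD\,\Lambda\,\log^2m\,\log^2(d\Lambda)\big)=O\big(dD\log^5(m/\epsilon)\big).
$$

*Proof:* By Lemma 7, $\Gamma$ is at most $O(d\Lambda)$ plus a nonnegative random variable with an exponential tail of absolute constant rate. Condition on $c$, apply Theorem 1 and take expectations, noting that $\log m\le\Lambda$. Each round lasts $D$ steps. ∎

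For integer data, the agents can introduce the perturbation themselves and remove it afterwards.

**Corollary 1:** Suppose the matrix $(a_e)_{e\in E}$ is integral, with all subdeterminants at most $\Delta$ in absolute value, where $\Delta$ is known. Suppose the capacities $\bar c$ are positive integers not exceeding $C$. For arbitrary real benefits, the agents can solve the unperturbed problem exactly in

$$
O\big(dD\,\Lambda\,\log^2m\,\log^2(d\Lambda)\big),\qquad\Lambda=\log(m\Delta C),
$$

expected steps.

*Proof:* One agent draws $\epsilon$-perturbed capacities $c$, with $\epsilon=1/(2d\Delta C)$, and announces these $d$ numbers in one extra round. By Lemmas 4 and 7, the protocol almost surely returns a basis $T$ that is optimal for $c$.

By Cramer's rule, each coordinate of $|\det A_T|A_T^{-1}c$ is a linear form in $c$ with integer coefficients of magnitude at most $\Delta$. Replacing $c$ by $\bar c$ changes this nonnegative number by at most $d\Delta\epsilon C=1/2$. The result is an integer, so it is still nonnegative. Thus $T$ is feasible for $\bar c$. The constraints of (2) do not involve the capacities, so $T$ remains optimal. ∎

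### D. A Lower Bound for Every Network

We finally show that the product $dD$ cannot be improved. Encoding a sequential search in a linear program is an established way to prove round lower bounds; see Assadi, Karpov and Zhang [19]. The encoding below uses nonnegative consumptions and is unaffected by the perturbation.

**Theorem 3:** Let $\mathcal G$ be any fixed strongly connected digraph of diameter $D\ge1$, and let $d\ge8$ be even. Suppose each agent may send at most $\ell\ge1$ arbitrary bits per step. There is a family of instances with $m=(dD\ell)^{O(1)}$ options and rational entries of $O(d\log m)$ bits for which the following holds, for every $\epsilon\in(0,1]$. Let the capacities be $\epsilon$-perturbed with $\bar c=\mathbf 1$. Any randomized protocol that solves each instance within $t_0$ steps with probability at least $2/3$ has $t_0\ge(d-6)D/4$.

*Proof:* Choose agents $A$ and $B$ such that the distance from $A$ to $B$ is $D$. Let $k=d/2$, let $N=(C_0kD\ell)^4$ for a large integer constant $C_0$, and let $\eta=1/(16N^3)$. Take an instance of pointer chasing as in Section III-C.

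Each stage $t=1,\dots,k$ has two resources, with prices $y_t$ and $y'_t$. We specify the options through their constraints in (2). Stage 1 has the two constraints

$$
y_1\ge\eta(N-q_1),\qquad y'_1\ge\eta q_1^2.
$$

For $t\ge2$ and $q\in\{1,\dots,N\}$, define

$$
g_{t,q}(y)=\eta^{1-t}(y'_{t-1}+2qy_{t-1})-2qN+q^2.
$$

For each such $q$, stage $t$ has the constraints

$$
\begin{aligned}
y_t+\eta^tN^2g_{t,q}(y)&\ge\eta^t\big(N-f_t(q)\big),\\
y'_t+\eta^tN^2g_{t,q}(y)&\ge\eta^tf_t(q)^2.
\end{aligned} \tag{14}
$$

All price coefficients are nonnegative, so these are valid options. Agent $A$ holds the odd stages and agent $B$ holds the even stages. No other agent has private input.

Consider the prices $y_t=\eta^t(N-q_t)$ and $y'_t=\eta^tq_t^2$. They are nonnegative, they make stage 1 tight, and they give

$$
g_{t,q}(y)=(q-q_{t-1})^2.
$$

Thus (14) is tight for $q=q_{t-1}$ and strict for every other $q$.

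Each of these $d$ tight options uses one unit of its own resource and at most $1/8$ unit of each resource of the preceding stage. For any $c\in[1,2]^d$, solving for their levels backwards from stage $k$ gives values in $[1/2,2]$. By complementary slackness, the prices above are optimal.

Since $y'_k>0$, the last resource is never idle in an optimal solution. The only tight option that uses it is the second one in (14) with $t=k$ and $q=q_{k-1}$. From any optimal solution, the owner of stage $k$ therefore learns $q_{k-1}$, and hence $q_k$.

Alice and Bob can now simulate the network, using public coins for $c$ and for all other randomness. Divide time into blocks of $D$ steps. The messages that $B$ sends in a block cannot depend on those that $A$ sends in the same block. So Bob can compute all of $B$'s messages for the block and send them to Alice. She then simulates every agent other than $B$ and returns $A$'s messages for the block. At the end, the owner of stage $k$ announces $q_k$.

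This uses $2\lceil t_0/D\rceil+1$ messages. If that number were less than $k$, the simulation would use $O(kD\ell+\log N)$ bits, contradicting Section III-C for large $C_0$. Hence $2\lceil t_0/D\rceil+1\ge k$, which gives $t_0\ge(k-3)D/2$. ∎

*Remark 3:* Take $\ell$ polynomial in $d$ and $D$, and large enough to hold one bid. Take $1/\epsilon$ polynomial as well. Then Theorems 2 and 3 agree up to logarithmic factors on every fixed network whose diameter is known. In this regime, the topology affects the optimal convergence time only through the diameter, up to those factors. Theorem 3 concerns the general problem (1) and is not a lower bound for one-to-one assignment.

## VI. EXAMPLE

Suppose $n$ mobile sensors share the task of covering $n$ sites. Each sensor has a time budget and an energy budget, and each site has a limit on the coverage it can use. Let $x_{ij}$ be the time that sensor $i$ devotes to site $j$. The energy drain, coverage rate and benefit of this option depend on the route and the equipment, and only sensor $i$ knows them.

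This is problem (1) with $d=3n$ and $m=n^2+3n$. Its matrix has arbitrary real entries, so protocols for matching do not apply. A bound of order $d^2$ columns gives no saving over collecting the input. If the budgets and limits are $\epsilon$-perturbed, Theorem 2 gives the exact optimal schedule for them after $O(n\log^5(n/\epsilon))$ expected rounds. Each message contains a label, a fee and three real numbers. The benefits may differ by any number of orders of magnitude, as they do when some sites have strict priority over others.

The one-to-one dispatch problem of [3] is the special case with $d=2n$, unit capacities, and options that use one sensor and one site. After one round of min-consensus, the agents can add a common constant that makes all benefits of these options positive. Every maximum-weight matching is then perfect. The matrix is totally unimodular, so Corollary 1 applies with $\Delta=C=1$. It gives an optimal assignment for the original data in $O(nD\log^5n)$ expected steps.

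These are asymptotic guarantees. The constants in our proofs are large, and we report no simulations.

## VII. CONCLUSIONS AND FUTURE WORK

We gave a consensus protocol that solves resource allocation problems exactly while sending one option per message. With randomly perturbed capacities, its expected number of rounds is nearly linear in the number of resources, for all nonnegative consumptions and all real benefits. With sufficiently many options, polynomial in $d$ and $D$, and an inverse-polynomial perturbation, the resulting time is optimal up to logarithmic factors on every fixed strongly connected network.

The main open question is whether a nearly linear number of bids also suffices when both the capacities and the matrix are worst-case. Our bound improves on the quadratic one only when $\chi$ is well below $d^2$. Other questions are how to compute triggers efficiently and how to remove the need for a common clock and a known value of $D$.
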